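\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dyck}{\textsc{Dyck}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QAB}{\mathrm{QIC}_{\rA\to\rB}}
\newcommand{\QBA}{\mathrm{QIC}_{\rB\to\rA}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pop}{\mathrm{pop}}

\title{A Short Proof of the \\ Quantum Streaming Lower Bound for \dyck(2)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
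Nayak and Touchette~[CCC'17] proved that a bounded-error quantum streaming
algorithm for \dyck(2), making $T$ passes in one direction over words of even
length~$N$, needs $\Omega(\sqrt N/T^3)$ qubits. We give a short proof, which
reduces the AND of two bits directly to \dyck(2). It relies on strong
subadditivity, the Uhlmann theorem, and a standard inequality between fidelity
and mutual information. Neither Augmented Index nor Touchette's quantum
information cost appears in it. Their trade-off for Augmented Index follows
from the same lemma about AND. In a separate last section, building on an idea
of Yao and Zhou, we sharpen that lemma and obtain the bound
$\Omega(\sqrt N/T^2)$ in the same model.
\end{abstract}

\section{Introduction}

\subsection{Streaming Algorithms and \dyck(2)}

A streaming algorithm scans its input a few times and remembers only a small
part of it. Checking parentheses is a basic test of what such an algorithm can
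do. The language \dyck(2) consists of the well-parenthesized words over two
opening symbols $a,b$ and their closing symbols $\bar a,\bar b$. A stack
recognizes it in one pass, and the question is how much less memory suffices.

For words of length $N$, Magniez, Mathieu, and Nayak~\cite{MMN14} gave a
randomized one-pass algorithm with space about $\sqrt N$. They also showed that
a second pass in the reverse direction brings the space down to
$\rO(\log^2 N)$. Passes in the same direction help much less: Chakrabarti,
Cormode, Kondapally, and McGregor~\cite{CCKM13} and Jain and Nayak~\cite{JN14}
proved that bounded-error randomized algorithms with $T$ such passes need space
$\Omega(\sqrt N/T)$. Both proofs go through an information trade-off for the
communication problem Augmented Index.

Jain and Nayak also proved a quantum trade-off, but could not connect their
measure of information to streaming algorithms. Nayak and
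Touchette~\cite{NT17} overcame this with the quantum information cost (QIC) of
Ref.~\cite{Tou15}, and obtained the quantum space bound $\Omega(\sqrt N/T^3)$.

\subsection{Overview of Results}

Our main purpose is to give a simpler proof of the theorem of Nayak and
Touchette~\cite[Theorem~1.1]{NT17}.

\begin{theorem}
\label{thm-main}
Let $N\ge4$ be even, $T\ge1$, and $\eps\in[0,1/2)$. If a unidirectional
$T$-pass quantum streaming algorithm with $s$ qubits of workspace decides
membership in $\dyck(2)$ with error at most $\eps$ on every word of length
$N$, then
\[
s \quad\ge\quad \frac{(1-2\eps)^2\,\lfloor\sqrt N/2\rfloor}{100\,T^3}\enspace.
\]
\end{theorem}
As in Ref.~\cite{NT17}, the algorithm may apply arbitrary channels and consult
a read-only random string for free. Odd lengths are excluded only because
\dyck(2) has no words of odd length.

The shortest earlier proof known to us is the one completed in Section~6 of
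Ref.~\cite{NT17}. (That route already avoids the Fawzi--Renner inequality,
which the paper uses for a weaker bound.) It turns the algorithm into a
multi-party protocol, and this into a protocol for Augmented Index with low
QIC. It then passes from QIC to two further measures of information, one for
each direction, by means of the Information Flow Lemma~\cite{LT17} and a
purification of the inputs in twelve registers. A separate averaging lemma
converts each measure into distances between states, and a cut-and-paste lemma
ends the argument.

We remove the intermediate problems and the conversions between measures by
changing the input distribution. A hard word consists of blocks. Each block
pushes a string onto the stack and then \emph{probes} it, by popping and
restoring some of its top letters. In Ref.~\cite{NT17} the depth of each probe
is uniformly random. We instead fix one candidate probe per block in advance,
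and let a single coin decide whether it is made or omitted. This has two
effects. The letters below the candidate are never probed, so they can be kept
in superposition in all blocks at once. The direct sum step then bounds the
very quantity that the Uhlmann theorem calls for. Moreover, an omitted probe
says nothing about the string, so the bound in the other direction is a second
instance of the same telescoping sum. What remains in a single block is the AND
of two bits: is a certain letter changed, and is it probed?

Several ingredients are borrowed. The hard words are those of
Ref.~\cite{MMN14}. Reducing from AND is the strategy that Bar-Yossef, Jayram,
Kumar, and Sivakumar~\cite{BJKS04} used for Disjointness. Changing one letter
while the later ones stay in superposition comes from Refs.~\cite{JN14,NT17},
and the chain rule over nested sets of quantum players from
Ref.~\cite[Lemma~3.2]{NT17}. Our lemma on AND is the hybrid argument of Jain,
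Radhakrishnan, and Sen~\cite{JRS03}, which also underlies the cut-and-paste
lemma of Ref.~\cite{NT17}. We prove it in full.

Although we no longer need the trade-off for Augmented Index, it follows from
the same lemma. The next statement implies Theorems~1.2 and~6.1 of
Ref.~\cite{NT17}. Here $\mu_0$ is the uniform distribution on the $0$-inputs;
the definitions are in Section~\ref{sec-ai}.

\begin{theorem}
\label{thm-ai}
Let $n\ge2$ and $\eps\in[0,1/2)$. If an $M$-message quantum protocol $\Pi$
computes Augmented Index on $n$ bits with error at most $\eps$ on every input,
then
\[
1-2\eps \quad\le\quad (M+1)\sqrt{\frac{4\,\QAB(\Pi,\mu_0)}{n-1}}
   + M\sqrt{2\,\QBA(\Pi,\mu_0)}\enspace.
\]
\end{theorem}

Finally, a sharper lemma on AND improves both theorems. Its proof is longer,
and takes its starting point from recent work of Yao and Zhou~\cite{YZ26}.

\begin{theorem}
\label{thm-strong}
There is an absolute constant $\kappa>0$ with the following properties. Under
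the hypotheses of Theorem~\ref{thm-main},
$s\ge\kappa(1-2\eps)^2\sqrt N/T^2$. Under those of Theorem~\ref{thm-ai},
\[
\QAB(\Pi,\mu_0)/n+\QBA(\Pi,\mu_0)\quad\ge\quad\kappa(1-2\eps)^2/M\enspace.
\]
\end{theorem}

\paragraph{Organization.}
Section~\ref{sec-prelim} fixes the notation and the models.
Sections~\ref{sec-red} and~\ref{sec-and} prove Theorem~\ref{thm-main}, and use
nothing that comes later. Section~\ref{sec-ai} proves Theorem~\ref{thm-ai},
and Section~\ref{sec-strong} proves Theorem~\ref{thm-strong}.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Information and Distance Measures}

All registers are finite dimensional, and mutual information is measured in
bits. We write
\[
\rI(G:C\,|\,F)\quad=\quad\rI(FG:C)-\rI(F:C)\quad=\quad\rI(G:FC)-\rI(G:F)\enspace.
\]
By strong subadditivity, this quantity is non-negative, and a channel applied
to $G$ cannot increase it. Conditioning on a classical register amounts to
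averaging over its value. If $C$ has $s$ qubits, then $\rI(F:C)\le2s$. These
facts may be found in Ref.~\cite{Wat18}.

\begin{lemma}[Telescoping]
\label{lem-tel}
Let $C$ have $s$ qubits. For $j\in[n]$, let $F_j,G_j$ be disjoint sets of
other registers, such that $F_jG_j\subseteq F_{j+1}$ for $j<n$. In any joint
state, $\sum_{j=1}^n\rI(G_j:C\,|\,F_j)\le2s$.
\end{lemma}
\begin{proof}
Put $F_{n+1}=F_nG_n$. The $j$th term is at most $\rI(F_{j+1}:C)-\rI(F_j:C)$,
so the sum is at most $\rI(F_{n+1}:C)\le2s$.
\end{proof}

\begin{lemma}[Local transition]
\label{lem-loc}
Let $\psi_0,\psi_1$ be unit vectors on $AB$. Let $G$ be a uniformly random
classical bit, and prepare $AB$ in the state $\psi_G$. Then some unitary $W$
on $A$ satisfies $\|W\psi_0-\psi_1\|^2\le2\,\rI(G:B)$.
\end{lemma}
\begin{proof}
Let $\rho_0,\rho_1$ be the reduced states on $B$, with fidelity
$f=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$. The Uhlmann theorem~\cite{Wat18} gives a
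unitary $W$ on $A$ with $\bra{\psi_1}W\ket{\psi_0}=f$. The squared distance is
then $2(1-f)$. Finally, $1-f\le\rI(G:B)$ by an inequality of Fuchs and van de
Graaf~\cite{FG99}; see also Ref.~\cite[Lemma~2]{JRS03}.
\end{proof}

\subsection{Quantum Communication Protocols}

In an $M$-message protocol, Alice and Bob take turns, starting with Alice. In
turn $r$, a party applies a fixed isometry to the registers it holds and hands
a register $C_r$ to the other party. We write $F_r$ for all the registers that
the recipient holds just before $C_r$ arrives. The recipient of $C_M$ measures
its registers to produce the output bit. (If the sender were to produce it,
the last message could be deleted.) Inputs and any pure shared entangled state
are part of the initial state.

\begin{definition}
In a \emph{two-bit protocol}, the initial state on input $(u,v)\in\{0,1\}^2$
is $\psi_{uv}=U^uV^v\psi$. Here $\psi$ is a unit vector, $U$ is a unitary on
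Alice's registers, and $V$ is a unitary on Bob's. Let $p_{uv}$ be the
probability of output~$1$. The \emph{gap} $\Delta$ is $p_{11}-p_{10}$ if Alice
produces the output, and $p_{11}-p_{01}$ if Bob does. The \emph{cost} of
message $r$ is
\[
c_r\quad=\quad\rI(G:C_r\,|\,F_r)\enspace,
\]
evaluated when the recipient's bit is $0$, and the sender's bit is uniformly
random and recorded in an outside classical register~$G$. We set
$\alpha=\sum_{r\text{ odd}}c_r$ and $\beta=\sum_{r\text{ even}}c_r$.
\end{definition}

\subsection{Quantum Streaming Algorithms}

A unidirectional $T$-pass algorithm has a workspace $C$ of $s$ qubits, which
starts in the state $\ket0$. It reads the word $T$ times from left to right.
At each symbol it applies a channel to $C$, which may depend on the symbol,
its position, the pass, and a random string drawn independently of the input.
At the end it measures $C$. We take output~$1$ to mean that the word is
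\emph{not} in \dyck(2).

\section{Reduction from AND to \dyck(2)}
\label{sec-red}

\begin{lemma}
\label{lem-red}
Given an algorithm as in Theorem~\ref{thm-main}, let
$n=\lfloor\sqrt N/2\rfloor$. There is a distribution over two-bit protocols
with $2T$ messages for which
\[
\E\,\Delta\ \ge\ 1-2\eps\enspace,\qquad
\E\,\alpha\ \le\ 2sT/n\enspace,\qquad
\E\,\beta\ \le\ 2sT/n\enspace.
\]
\end{lemma}

\begin{proof}
\textbf{The words.}
For a string $x=x_1\dotsb x_k$ over $\{a,b\}$, let $\push(x)=x_k\dotsb x_1$
and $\pop(x)=\bar x_1\dotsb\bar x_k$. Take strings $x^1,\dotsc,x^n$ of length
$n$ and probes $y^1,\dotsc,y^n$ of length at most~$n$. A probe may be the
empty string~$\varnothing$. Form the word $P_1Q_1P_2Q_2\dotsb P_nQ_nP_0$ from
the segments
\begin{gather*}
P_j=\push(x^j)\enspace,\qquad
Q_j=\pop(y^j)\,\push(y^j)\,(a\bar a)^{n-|y^j|}\qquad(j\in[n])\enspace,\\
P_0=\pop(x^n)\dotsb\pop(x^1)\,(a\bar a)^{N/2-2n^2}\enspace.
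\end{gather*}
This word has length $N$. It lies in \dyck(2) exactly when $y^j$ is a prefix
of $x^j$ for every~$j$.

\medskip\noindent\textbf{The players.}
Regard each segment as a player. Player $P_j$ holds $x^j$ in a register $X_j$,
and $P_0$ holds second copies of all these strings in $X'_1,\dotsc,X'_n$.
Player $Q_j$ holds $y^j$ in a register $Y_j$, along with a qubit $S_j$ that it
never touches. The workspace starts at $P_1$ and travels around the ring
\[
P_1\to Q_1\to P_2\to\dotsb\to P_n\to Q_n\to P_0\to P_1\enspace,
\]
until $P_0$ completes pass $T$ and measures it. On each visit, a player
applies a Stinespring isometry of the algorithm's channel for its segment,
controlled by its input registers, and keeps the environment. The inputs serve
only as controls. Hence, once a copy of an input is traced out, a
superposition over that input gives the same state as the corresponding
mixture.

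\medskip\noindent\textbf{The protocols.}
For a string $w$ of length at most $n$, let $\ket{\Phi_w}$ be the uniform
superposition of $\ket x\ket x$ over the strings $x$ of length $n$ that begin
with~$w$. Fix candidate probes $z=(z^1,\dotsc,z^n)$ with lengths in $[n]$.
The \emph{standard state} of block $j$ is
\[
\ket{\Phi_{z^j}}^{X_jX'_j}\otimes
\tfrac1{\sqrt2}\bigl(\ket{0,\varnothing}+\ket{1,z^j}\bigr)^{S_jY_j}\enspace.
\]
For $i\in[n]$, we define a two-bit protocol $\Pi_{i,z}$ by cutting the ring
into two arcs. Apart from $C$, Alice and Bob hold the registers of the players
\[
A_i=P_0P_1Q_1\dotsb Q_{i-1}P_i\qquad\text{and}\qquad
B_i=Q_iP_{i+1}\dotsb P_nQ_n\enspace,
\]
respectively. The workspace passes once each way in every pass, which makes
$2T$ messages. In $\psi$, block $i$ is in the state
$\ket{\Phi_{z^i}}\ket{0,\varnothing}$, and the other blocks are standard.
Alice's unitary $U$ changes letter number $|z^i|$ in both $X_i$ and $X'_i$.
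Bob's unitary $V$ exchanges $\ket{0,\varnothing}$ and $\ket{1,z^i}$
in~$S_iY_i$.

Choose $i$ uniformly. Choose each $z^j$ independently, with a uniform length
in $[n]$ and uniform letters. Also draw and fix the algorithm's random string.
Every word in the superposition $\psi_{10}$ is in \dyck(2), and no word in
$\psi_{11}$ is. Therefore $\E\,\Delta\ge1-2\eps$. It remains to show that
$\E\,c_r\le2s/n$ for each~$r$.

\medskip\noindent\textbf{Bob's messages.}
Fix $z$ and a pass $t$. Start \emph{all} blocks in their standard states, and
stop when $Q_n$ hands over $C$ in pass~$t$. For each $i$, the branch $S_i=v$
of this run is the run of $\Pi_{i,z}$ on input $(0,v)$. Since $Y_i$ lies
outside $A_i$ and determines $S_i$, the qubit $S_i$ is a uniform classical bit
in the reduced state on $S_iCA_i$. So the cost $c_{2t}$ in $\Pi_{i,z}$ equals
\[
\rI(S_i:C\,|\,A_i)\enspace.
\]
We have $A_iS_i\subseteq A_{i+1}$. By Lemma~\ref{lem-tel}, the average of this
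cost over $i$ is at most~$2s/n$.

\medskip\noindent\textbf{Alice's messages.}
Fix $i$, the strings $z^j$ for $j\ne i$, and a pass~$t$. Keep the other blocks
standard, and start block $i$ in the state $\ket x\ket x\ket{0,\varnothing}$.
Here $x$ is uniformly random, and its letters are recorded in outside
classical registers $G_1,\dotsc,G_n$. Stop when $P_i$ hands over $C$ in
pass~$t$. Since $X_i$ and $X'_i$ lie outside $B_i$, conditioning on a prefix
$w$ of $x$ gives the same state on $CB_i$ as starting from $\ket{\Phi_w}$.
When $|z^i|=\ell$, a uniform bit $u$ makes letter $\ell$ uniform and leaves
the earlier letters fixed. So the cost $c_{2t-1}$ in $\Pi_{i,z}$, averaged
over the strings $z^i$ of length $\ell$, equals
\[
\rI(G_\ell:C\,|\,B_iG_1\dotsb G_{\ell-1})\enspace.
\]
By Lemma~\ref{lem-tel} again, the average over $\ell$ is at most~$2s/n$.
\end{proof}

The direction of the passes matters in the bound on Bob's messages. For every
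$i$, the workspace returns to Alice along the same edge $Q_n\to P_0$.

\section{Lower Bound for AND}
\label{sec-and}

If Bob learns little about $u$ when $v=0$, then Alice can change her bit by a
local unitary, and likewise for Bob. Their unitaries commute, and this forces
them to work when the other bit is $1$ as well~\cite{JRS03}.

\begin{lemma}
\label{lem-and}
Every two-bit protocol with $M$ messages satisfies
$\Delta\le(M+1)\sqrt{2\alpha}+M\sqrt{2\beta}$.
\end{lemma}

\begin{proof}
Let $v=0$, and let $u$ be uniform and recorded in~$G$. The mutual information
between $G$ and Bob's registers starts at~$0$. Local isometries preserve it,
sending a message cannot increase it, and receiving $C_r$ increases it
by~$c_r$. It is thus always at most~$\alpha$. In the same way, Alice's
information about $v$ when $u=0$ is always at most~$\beta$.

Let $\psi^r_{uv}$ be the state on input $(u,v)$ just after message~$r$.
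Lemma~\ref{lem-loc} gives a unitary $W_r$, on the registers that the sender of
this message keeps, for which the error $e_r$ below is small. We also define
$d_r$, the error of the same unitary when the recipient's bit is~$1$:
\begin{align*}
e_r&=\|W_r\psi^r_{00}-\psi^r_{10}\|\le\sqrt{2\alpha}\enspace,&
d_r&=\|W_r\psi^r_{01}-\psi^r_{11}\|&&\text{for odd }r\enspace,\\
e_r&=\|W_r\psi^r_{00}-\psi^r_{01}\|\le\sqrt{2\beta}\enspace,&
d_r&=\|W_r\psi^r_{10}-\psi^r_{11}\|&&\text{for even }r\enspace.
\end{align*}
For the initial states we take $W_0=V$, so that $e_0=d_0=0$.

Turn $r+1$ does not touch the registers on which $W_r$ acts. Hence $e_r$ and
$d_r$ keep their values if we evaluate them on the states $\psi^{r+1}_{uv}$.
Moreover, $W_r$ commutes with $W_{r+1}$. For odd $r$, the consecutive
distances between the four vectors
\[
\psi^{r+1}_{11}\enspace,\qquad
W_r\psi^{r+1}_{01}\enspace,\qquad
W_rW_{r+1}\psi^{r+1}_{00}\enspace,\qquad
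W_{r+1}\psi^{r+1}_{10}
\]
are therefore $d_r$, $e_{r+1}$, and~$e_r$. This gives
$d_{r+1}\le d_r+e_r+e_{r+1}$. The same holds for even $r$, with $01$ and $10$
exchanged. Summing,
\[
d_M\quad\le\quad2\sum_{r=1}^Me_r
\quad\le\quad(M+1)\sqrt{2\alpha}+M\sqrt{2\beta}\enspace.
\]
The unitary $W_M$ does not affect the final measurement, which the other party
makes. On two unit vectors at distance $d_M$, the probabilities of an outcome
differ by at most~$d_M$. So $\Delta\le d_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Average Lemma~\ref{lem-and} over the protocols of Lemma~\ref{lem-red}. By the
concavity of the square root,
$1-2\eps\le(4T+1)\sqrt{4sT/n}\le10\sqrt{sT^3/n}$.
\end{proof}

\section{QIC Trade-off for Augmented Index}
\label{sec-ai}

In Augmented Index, Alice's register $X$ holds $x\in\{0,1\}^n$. Bob's register
holds a string $y$ of some length $k\in[n]$ that agrees with $x$ in the first
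$k-1$ positions. They must compute $x_k\oplus y_k$. Under $\mu_0$, the string
$x$ and the length $k$ are uniform and independent, and $y$ is a prefix
of~$x$. Let $R$ purify the inputs drawn from $\mu_0$. Following
Refs.~\cite{Tou15,NT17}, define
\[
\QAB(\Pi,\mu_0)=\sum_{r\text{ odd}}\rI(R:C_r\,|\,F_r)\enspace,\qquad
\QBA(\Pi,\mu_0)=\sum_{r\text{ even}}\rI(R:C_r\,|\,F_r)\enspace.
\]
Any extension of the input state to registers $GH$ that $\Pi$ does not touch
arises from a channel on~$R$. Thus
\begin{equation}
\label{eq-ext}
\rI(G:C_r\,|\,F_rH)\quad\le\quad\rI(GH:C_r\,|\,F_r)
\quad\le\quad\rI(R:C_r\,|\,F_r)\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-ai}]
Choose a pair $j<\ell$ in $[n]$ uniformly, and then $z\in\{0,1\}^\ell$
uniformly. We make $\Pi$ a two-bit protocol as follows. Alice gets a spare
register $X'$ that she never touches, and $XX'$ starts in the state
$\ket{\Phi_z}$, now over the alphabet $\{0,1\}$. Bob's input is
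$z_1\dotsb z_j$. The unitary $U$ flips bit $\ell$ of both $X$ and $X'$, and
$V$ exchanges the inputs $z_1\dotsb z_j$ and~$z$. The function takes the value
$uv$ on every input in $\psi_{uv}$, so $\Delta\ge1-2\eps$. Below, $F_r$
refers to the registers of $\Pi$, without~$X'$.

Let $r$ be even. When $u=0$ and $v$ is uniform, the inputs are distributed as
$\mu_0$, because a random member of a random pair is uniform in~$[n]$. Record
$v$ in $G$ and $(j,z)$ in a classical register~$Z$. Then
$\E\,c_r=\rI(G:C_r\,|\,F_rX'Z)$, and Eq.~\eqref{eq-ext} gives
$\E\,\beta\le\QBA(\Pi,\mu_0)$.

Let $r$ be odd. Run $\Pi$ on $\mu_0$, recording $k$ in $K$ and $x$ in
$G_1\dotsb G_n$. With $X'$ traced out, $\ket{\Phi_z}$ is a uniformly random
string with prefix~$z$. Hence, by the chain rule and non-negativity,
\begin{align*}
\E\,c_r\quad&=\quad\frac2{n(n-1)}\sum_{j<\ell}
  \rI(G_\ell:C_r\,|\,F_rG_1\dotsb G_{\ell-1},\,K=j)\\
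&\le\quad\frac2{n-1}\;\rI(G_1\dotsb G_n:C_r\,|\,F_rK)\enspace.
\end{align*}
Now Eq.~\eqref{eq-ext} gives $\E\,\alpha\le2\,\QAB(\Pi,\mu_0)/(n-1)$. The
theorem follows by averaging Lemma~\ref{lem-and}.
\end{proof}

\section{A Stronger Lower Bound for AND}
\label{sec-strong}

Lemma~\ref{lem-and} charges each message for all the information gathered so
far. In this section we charge it only for the change that it causes.

\begin{lemma}
\label{lem-strong}
Every two-bit protocol with $M\ge1$ messages satisfies
$\Delta\le\rO\bigl(\sqrt{M(\alpha+\beta)}\,\bigr)$, where the implied constant
is absolute.
\end{lemma}

Theorem~\ref{thm-strong} follows by averaging this lemma, in place of
Lemma~\ref{lem-and}, over the protocols constructed in Sections~\ref{sec-red}
and~\ref{sec-ai}.

The lemma is a version, for our costs, of the $\Omega(1/M)$ bound on the QIC
of AND due to Yao and Zhou~\cite{YZ26}. That bound was known earlier up to
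polylogarithmic factors~\cite{BGKMT15}. Following Petz~\cite{Pet86}, Yao and
Zhou write relative entropy as an integral. They view each integrand as the
optimum of a quadratic problem, so that a small change in the optimum implies
a small change in the optimizer. We borrow this idea. They go on to perturb
the input distribution. We instead pose the quadratic problem on the purifying
side, where its optimizer can stand in for the Uhlmann unitary.

Let $\rD(\rho\|\sigma)=\mathrm{Tr}\,\rho(\ln\rho-\ln\sigma)$, and let $\phi^B$
denote the reduced state of $\phi$ on~$B$.

\begin{lemma}[Stable local transition]
\label{lem-stable}
Let $\phi,\theta$ be unit vectors on $AB$ such that the support of $\theta^B$
contains that of~$\phi^B$. For $\lambda>0$ and a linear operator $W$ on $A$,
let
\[
J_\lambda(W)=\|W\phi-\theta\|^2+\lambda\,\|W^\dagger\theta-\phi\|^2\enspace,
\qquad m_\lambda=\min_WJ_\lambda(W)\enspace.
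\]
\begin{enumerate}
\item[(a)] We have
$\int_0^\infty m_\lambda\,(1+\lambda)^{-2}\,d\lambda=\rD(\phi^B\|\theta^B)$.
\item[(b)] Some minimizer has operator norm at most
$(1+\lambda)/(2\sqrt\lambda)$.
\item[(c)] If $W$ is a minimizer, then
$\|(W'-W)\phi\|^2\le J_\lambda(W')-m_\lambda$ for every $W'$ on~$A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take Schmidt decompositions $\phi=\sum_i\sqrt{\sigma_i}\ket{g_i}\ket{\xi_i}$
and $\theta=\sum_j\sqrt{\tau_j}\ket{h_j}\ket{\eta_j}$ with
$\sigma_i,\tau_j>0$. Put $k_{ji}=\langle\eta_j|\xi_i\rangle$ and
$W_{ji}=\bra{h_j}W\ket{g_i}$. Expanding the squares,
\[
J_\lambda(W)\quad\ge\quad1+\lambda+\sum_{i,j}
\Bigl[(\sigma_i+\lambda\tau_j)|W_{ji}|^2
-2(1+\lambda)\sqrt{\sigma_i\tau_j}\;\mathrm{Re}(W_{ji}k_{ji})\Bigr]\enspace,
\]
with equality when $W=\sum_{i,j}W_{ji}\ket{h_j}\bra{g_i}$. Each bracket is
smallest at
\[
W_{ji}\quad=\quad
\frac{(1+\lambda)\sqrt{\sigma_i\tau_j}}{\sigma_i+\lambda\tau_j}\;
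\overline{k_{ji}}\enspace.
\]
The condition on the supports gives $\sum_j|k_{ji}|^2=1$ for each $i$, and so
\begin{equation}
\label{eq-min}
\frac{m_\lambda}{(1+\lambda)^2}\quad=\quad\sum_{i,j}\sigma_i|k_{ji}|^2
\Bigl(\frac1{1+\lambda}-\frac1{\sigma_i/\tau_j+\lambda}\Bigr)\enspace.
\end{equation}
The integral of this over $\lambda$ is
$\sum_{i,j}\sigma_i|k_{ji}|^2\ln(\sigma_i/\tau_j)=\rD(\phi^B\|\theta^B)$,
which proves~(a).

For (b), write the minimizing matrix as
$(1+\lambda)\int_0^\infty\Gamma'_t\,\bar k\,\Gamma_t\,dt$, where
$\Gamma_t=\mathrm{diag}(\sqrt{\sigma_i}\,e^{-t\sigma_i})$ and
$\Gamma'_t=\mathrm{diag}(\sqrt{\tau_j}\,e^{-t\lambda\tau_j})$. The matrix
$\bar k$ is a submatrix of a unitary, so $\|\bar k\|\le1$. For unit vectors
$x,y$ we have $\int_0^\infty\|\Gamma_tx\|^2dt=1/2$ and
$\int_0^\infty\|\Gamma'_ty\|^2dt=1/(2\lambda)$. The Cauchy--Schwarz inequality
now gives the bound.

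For (c), note that $W\mapsto(W\phi,\sqrt\lambda\,W^\dagger\theta)$ is linear
over the reals, and $J_\lambda(W)$ is the squared distance from its value to a
fixed point. By the Pythagorean theorem,
$J_\lambda(W')-m_\lambda=\|(W'-W)\phi\|^2+\lambda\|(W'-W)^\dagger\theta\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-strong}]
Put $\gamma=\alpha+\beta$. Give each party an extra qubit in the state
$\ket0$, which the protocol does not touch. Let $\tilde U$ apply a Hadamard
gate to Alice's extra qubit, and then $U$ controlled by that qubit. Define
$\tilde V$ likewise for Bob. Let $\phi_{uv}$ be the current state of the run
that starts from $\tilde U^u\tilde V^v(\ket{00}\psi)$. Thus a subscript $1$
now means that the corresponding input bit is uniformly random.

At any moment, apply Lemma~\ref{lem-stable} to $(\phi_{00},\phi_{10})$ with
operators on Alice's current registers, and call the minimum~$m^\rA_\lambda$.
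Define $m^\rB_\lambda$ from $(\phi_{00},\phi_{01})$ and Bob's registers. To
check the support condition, let $\rho_u$ be Bob's state on the original input
$(u,0)$. His states in $\phi_{00}$ and $\phi_{10}$ are $\rho_0$ and
$\bar\rho=(\rho_0+\rho_1)/2$. Alice's side is symmetric. Both minima start at
$0$, where $\tilde U$ and $\tilde V$ attain them. By Eq.~\eqref{eq-min}, local
isometries do not change them. A message can only raise the sender's minimum
and lower the recipient's.

\medskip\noindent\textbf{Choosing $\lambda$.}
Bob's information about $u$, in nats, is the average of
$\rD(\rho_0\|\bar\rho)$ and $\rD(\rho_1\|\bar\rho)$. By the monotonicity of
relative entropy, neither term falls when he receives $C_r$. So the first
rises by at most~$2c_r$. The same holds for Alice. Add up all the rises of
$m^\rA_\lambda$ and of $m^\rB_\lambda$ during the protocol. By part~(a), the
integral of this total against $(1+\lambda)^{-2}d\lambda$ is at
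most~$2\gamma$. The interval $[1/2,2]$ has weight $1/3$, so we may fix a
$\lambda$ in it for which the total is at most~$6\gamma$. The minima start at
$0$ and stay non-negative. Hence neither exceeds $6\gamma$, and the absolute
values of all their changes sum to at most~$12\gamma$.

\medskip\noindent\textbf{Following one vector.}
Let $W_\rA,W_\rB$ be the current minimizers, and set
$\chi=W_\rA W_\rB\,\phi_{00}$. The two operators commute, so by part~(c) the
vector $\chi$ does not depend on which minimizers we take. At the start we may
take $\tilde U$ and $\tilde V$, so $\chi=\phi_{11}$. When a party applies an
isometry $L$, its minimizer $W$ may be replaced by $LWL^\dagger$ and the other
minimizer kept. This leaves $\|\chi-\phi_{11}\|$ unchanged.

From now on take minimizers of norm at most $2$, using part~(b). Suppose that
Alice sends a message, and that the minimizers become $W'_\rA,W'_\rB$. Both
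$W_\rA$ and $W'_\rA$ commute with $W_\rB$, so
\[
W_\rA W_\rB-W'_\rA W'_\rB\quad=\quad
W_\rB(W_\rA-W'_\rA)+W'_\rA(W_\rB-W'_\rB)\enspace.
\]
Apply part~(c) to Alice's problem before the message and to Bob's problem
after it. It shows that $\chi$ moves by at most
$2\sqrt{\delta_\rA}+2\sqrt{\delta_\rB}$, where $\delta_\rA,\delta_\rB$ are the
absolute changes in the two minima. Bob's messages are symmetric. By the
Cauchy--Schwarz inequality, at the end of the protocol
\begin{equation}
\label{eq-chi}
\|\chi-\phi_{11}\|\quad\le\quad2\sqrt{2M\cdot12\gamma}\enspace.
\end{equation}

\medskip\noindent\textbf{The output.}
Suppose that Alice produces the output; the other case is symmetric. Let $E$
be her measurement operator for output $1$, and let
$q_{uv}=\bra{\phi_{uv}}E\ket{\phi_{uv}}$. Write $\approx$ for equality up to
$\rO(\sqrt\gamma)$. Since both minima are at most $6\gamma$,
\[
W_\rA\phi_{00}\approx\phi_{10}\enspace,\qquad
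W_\rB\phi_{00}\approx\phi_{01}\enspace,\qquad
W_\rB^\dagger W_\rB\phi_{00}\approx W_\rB^\dagger\phi_{01}\approx\phi_{00}
\enspace.
\]
As Bob's operators commute with Alice's, it follows that
\[
\bra\chi E\ket\chi
=\bra{\phi_{00}}W_\rA^\dagger EW_\rA\,W_\rB^\dagger W_\rB\ket{\phi_{00}}
\approx q_{10}\enspace,\qquad
q_{01}\approx\bra{\phi_{00}}E\,W_\rB^\dagger W_\rB\ket{\phi_{00}}
\approx q_{00}\enspace.
\]
With Eq.~\eqref{eq-chi}, the first of these gives
$|q_{11}-q_{10}|\le\rO(\sqrt{M\gamma})$. Finally, $q_{uv}$ is the average of
$p_{u'v'}$ over $u'\le u$ and $v'\le v$. Therefore
\[
\Delta\quad=\quad p_{11}-p_{10}\quad=\quad4(q_{11}-q_{10})-2(q_{01}-q_{00})
\quad\le\quad\rO\bigl(\sqrt{M\gamma}\,\bigr)\enspace.\qedhere
\]
\end{proof}

\end{document}
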